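# Group Recommendations Beyond the Average: Regret Lower Bounds for Nonlinear Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bento, Ioannidis, Muthukrishnan and Yan bound the regret of recommending to a persistent group of $d$ members by a multiple of $d\ln T$, when the group's rating is a weighted sum of individual ratings. We determine how far this extends to other rules, such as least misery. Ratings lie on a finite scale and may be dependent across members. Attendance is arbitrary but fixed in advance.

For a fixed rule of degree $k$, $K$ genres, and a gap $\Delta$ below a rule-dependent constant, we show that the minimax regret is
$$\min\{T,\sqrt{KDT},KD/\Delta\},\qquad D=\min\{d^k,\sqrt{dT}\},$$
up to one logarithm and rule-dependent constants. Hence, for least misery with any number of attendees, a bound with a fixed power of $d$ needs exponent $1/2$ in $T$ with a gap, and $3/4$ without one. Both exponents are attained. For independent ratings, and policies that remain consistent under dependence, we also find the exact power of $d$ that multiplies $\ln T$, for each fixed rule and all but finitely many gaps.

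**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Group Recommendation, Bandit Lower Bounds, Least Misery, Limited Independence

## 1 Introduction

One unhappy viewer can spoil a movie night. A family may therefore judge a film by its lowest rating, while a club may go by majority vote. The first rule, called *least misery*, is a standard alternative to averaging [2]. The members also watch the same film, so their ratings need not be independent.

Bento et al. [1] study persistent groups whose members attend irregularly. Their policy, Group-UCB, has regret logarithmic in time and linear in group size for every attendance sequence. Their group rating is a weighted sum, so dependence between members does not affect its mean. Under a nonlinear rule it does, and the recommender must learn how members react together.

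We prove two limits on extending their guarantee. First, for each fixed rule and small gaps, we determine the minimax regret up to a logarithm. For a nonadditive rule and a large group, regret grows like $\sqrt T$ over a long range of horizons, even at a constant gap and with every attendee's rating observed. Second, we show that guarding against dependence is costly even when the ratings turn out to be independent. The cost is a power of $d$, which we identify.

## 2 Group Bandits with General Rules

### 2.1 Problem Formulation

Let $G$ be a group of $d$ members and $A=\{1,\dots,K\}$ a set of $K\ge2$ genres. Ratings lie in a finite set $\Omega\subset[0,1]$ of size $q\ge2$. An *instance* gives each genre $a$ an unknown law $P_a$ on $\Omega^G$. It is *independent* if every $P_a$ is a product law.

A *rule* with $m$ seats is a function $f:\Omega^m\to[0,1]$. Its *degree* is the least $k$ such that $f$ is a sum of functions of at most $k$ seats each. The weighted sums of [1], once normalized, have degree 1. Least misery, $f(y)=\min_i y_i$, has degree $m$.

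A *schedule* is fixed in advance. It assigns to each session $t$ a tuple $S(t)$ of distinct members and a rule $f_t$ with that many seats. The policy sees both and chooses a genre $a(t)$. A fresh vector $r\sim P_{a(t)}$ is drawn. The policy observes $r_u$ for all $u\in S(t)$ and earns $f_t(r_{S(t)})$. Writing $\mu_a(t)=E_{P_a}f_t(r_{S(t)})$, the regret is
$$R(T)=E\sum_{t=1}^T\Big(\max_a\mu_a(t)-\mu_{a(t)}(t)\Big).$$

The *gap is at least* $\Delta$ if, in every session, each suboptimal genre trails the best by at least $\Delta$. Thus $\Delta=0$ is no restriction. Let $R_f^*(\Delta)$ be the minimax regret over instances and schedules with $f_t=f$ and gap at least $\Delta$. Here policies may know $T$ and $\Delta$.

### 2.2 Marginal-UCB and Catalog-EXP4

Two policies will match our lower bounds. Write $Q_J$ for the marginal of a law $Q$ on $J$, write TV for total variation distance, and set
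$$L_j(t)=q^j+j\ln(2d)+3\ln t.$$

> **Algorithm 1: Marginal-UCB.** In session $t$:
>
> 1. For each genre $a$ and nonempty $J\subseteq S(t)$, let $n_{J,a}$ count the earlier sessions with genre $a$ attended by all of $J$. Let $\hat P_{J,a}$ be the empirical law of $r_J$ in those sessions.
> 2. Set $\rho_{J,a}=\sqrt{L_{|J|}(t)/n_{J,a}}$. If $n_{J,a}=0$, the radius is infinite and imposes no constraint.
> 3. Let $p_a$ be the maximum of $E_Qf_t$ over laws $Q$ on $\Omega^{S(t)}$ with $\mathrm{TV}(Q_J,\hat P_{J,a})\le\rho_{J,a}$ for all $J$. Set $p_a=0$ if there is no such law.
> 4. Choose a genre that maximizes $p_a$.

This extends Group-UCB from members to subsets of members. It needs neither $T$ nor $\Delta$.

The second policy, *Catalog-EXP4*, has a parameter $n$. A *catalog* lists $n$ rating vectors from $\Omega^G$ for each genre. In session $t$ it recommends the genre whose list has the highest average of $f_t(r_{S(t)})$, with ties broken by index. The policy runs EXP4 [3] with all $q^{dKn}$ catalogs as experts. It takes exponential time, and it uses only the group rating.

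### 2.3 Matching Bounds

**THEOREM 1.** *Let $f$ have $m$ seats and degree $k\ge1$. There are $c,C,\Delta_0>0$, depending only on $f$ and $\Omega$, such that for all $d\ge m$, $K,T\ge2$ and $0\le\Delta\le\Delta_0$,*
$$c\,\Phi\le R_f^*(\Delta)\le C\,\Phi\ln(KT),$$
*where*
$$\Phi=\min\Big\{T,\ \sqrt{KDT},\ \frac{KD}{\Delta}\Big\},\qquad D=\min\{d^k,\sqrt{dT}\}.$$
*Moreover:*

*(i) If $\Delta=0$ and $T\le d^{2k-1}$, then $\Phi=\min\{T,K^{1/2}d^{1/4}T^{3/4}\}$, and $\ln(KT)$ may be replaced by $(\ln K)^{1/4}$.*

*(ii) If $\Delta>0$ and $T\ge(Kd^k/\Delta)^4$, then $R_f^*(\Delta)$ lies between $c$ and $C$ times $Kd^k\ln T/\Delta$.*

For $k=1$ and $T\ge d$ we have $D=d$, the linear dependence found in [1]. For $k\ge2$ there is an intermediate phase. When $K^2d/\Delta^4\le T\le d^{2k-1}$, the regret is $K\sqrt{dT}/\Delta$ up to the logarithm. This phase already appears when members attend in pairs and use least misery.

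The lower bounds hold even if the policy knows the schedule. For $T\le d^{2k-1}$ they are matched using group ratings alone. Bento et al. ask whether group ratings suffice. In this range, giving up the individual ratings costs at most a logarithmic factor in minimax regret.

**COROLLARY 2.** *Let schedules draw their rules from a family $\mathcal F$ over a fixed scale $\Omega$, and let $T\ge2$.*

*(a) If all degrees in $\mathcal F$ are at most $k$, Marginal-UCB has regret $O_{k,q}(Kd^{3k}\ln(dT)/\Delta)$ when the gap is at least $\Delta\in(0,1]$.*

*(b) Suppose the degrees are unbounded and $K=2$. For every constant $C$, function $\psi$ and $\alpha<1/2$, no policy guarantees $R(T)\le\psi(\Delta)d^CT^\alpha$ for all $d,T$ and $\Delta>0$. Without a gap, no policy guarantees $R(T)\le Cd^CT^\alpha$ with $\alpha<3/4$. Catalog-EXP4 attains the exponents $1/2$ and $3/4$, the first up to a logarithm.*

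*(c) For least misery with any number of attendees, fixed $K$ and no gap, the minimax regret is $T^{3/4+o(1)}$ as $d\to\infty$ with $\ln d=o(\ln T)$ and $\ln T=o(d)$.*

The closest lower bounds concern problems in which the learner chooses the subset. Simchowitz, Jamieson and Recht [4] hide a parity in one set of $k$ arms, a device we borrow. Chen, Han and Wang [5] obtain $\tilde\Theta(\min\{T,\sqrt{d^kT}\})$ for adversarial combinatorial bandits with $d$ arms and a degree-$k$ link. In both, one hidden subset suffices and regret stays linear until $T\approx d^k$. Our subsets are dictated by attendance, so a hard instance must hide many parities in a single joint law. The number that can be hidden produces the term $\sqrt{dT}$.

The rate $T^{3/4}$ is known for high-dimensional linear contextual bandits [6], and the trade-off behind our $\sqrt T$ phase is that of apple tasting [7]. Here both arise from fully observed ratings, with the sharp power of $d$. Semi-bandit guarantees for general rewards such as [8, 9] assume independent outcomes.

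We next consider independent instances and larger gaps. A policy is *consistent* if $R(T)=o(T^\alpha)$ for all $\alpha>0$, on every instance, independent or not, and every infinite schedule using $f$. Define
$$\Gamma_j=\sup\,(E_Qf-E_\pi f),$$
over product laws $\pi$ on $\Omega^m$ and laws $Q$ that agree with $\pi$ on every set of at most $j$ seats. This is the one-sided error with which $j$-wise independence fools $f$; see [10]. It is nonincreasing, from $\Gamma_0=\max f-\min f$ to $\Gamma_k=0$.

**THEOREM 3.** *Let $f$ have $m$ seats, and suppose $\Gamma_\kappa<\Delta<\Gamma_{\kappa-1}$. There are $c,C>0$, depending only on $f,\Omega,\Delta$, such that for all $d\ge m$ and $K\ge2$, with $f_t=f$:*

*(a) Marginal-UCB is consistent. On independent instances with gap at least $\Delta$, it has $R(T)\le CKd^\kappa\ln(dT)$ for $T\ge2$.*

*(b) There are a schedule and an independent instance with gap $\Delta$ on which every consistent policy has $\liminf R(T)/\ln T\ge cKd^\kappa$.*

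Simchowitz et al. ask whether low-order statistics can replace high-order ones when gaps are moderate. Theorem 3 answers the analogous question for group bandits at independent instances.

**COROLLARY 4.** *Let $0,1\in\Omega$ and $0<\Delta<1/2$. Consider least misery with any number of attendees, on independent instances with gap at least $\Delta$. For $d\ge2$, Marginal-UCB has*
$$\limsup R(T)/\ln T\le Kd^{O(\ln(1/\Delta))}.$$
*For $d\ge m=\lceil\log_2(1/\Delta)\rceil-1$, every consistent policy has $\liminf R(T)/\ln T\ge c_\Delta Kd^m$ on some such instance and schedule, where $c_\Delta>0$.*

Majority vote is more expensive. For odd $m$ it has $\Gamma_{m-1}\ge1/(3\sqrt m)$ [10, Theorem 10], so Theorem 3(b) forces the power $d^m$ for every odd $m<1/(9\Delta^2)$.

## 3 Analysis

We use four standard facts. The first three are in [11], and the last is in [12].

- **Bretagnolle–Huber.** For any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
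- **Divergence decomposition.** The divergence between two laws of a bandit history is the expected sum, under the first law, of the divergences of the individual observations.
- **EXP4.** With $K$ arms, $H$ experts and rewards in $[0,1]$, its expected regret against any expert is at most $\sqrt{2TK\ln H}$.
- **Bonami.** A polynomial $\varphi$ of degree at most $j$ in independent uniform signs satisfies $E\varphi^4\le9^j(E\varphi^2)^2$.

We also need an expansion of the rule. Fix $o\in\Omega$. Let $y^I$ equal $y$ on the seats in $I$ and $o$ elsewhere. Möbius inversion gives
$$f=\sum_{J\subseteq[m]}f_J,\qquad f_J(y)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(y^I).\tag{1}$$
The term $f_J$ depends only on the seats in $J$, and its values lie in an interval of length $2^{|J|}$. The alternating sum vanishes for any function that ignores a seat of $J$. So if $f$ has degree $k$, then $f_J=0$ for $|J|>k$, while $f_J(y)\ne0$ for some $y$ and some $J$ of size $k$.

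Fix such a pair, relabel the seats so that $J=[k]$, and put
$$\delta=2^{-k}|f_{[k]}(y)|\in(0,1].$$
For least misery, take $o=\min\Omega$ and $y_i=\max\Omega$. This gives $k=m$ and $\delta=2^{-m}(\max\Omega-\min\Omega)$.

### 3.1 The Lower Bound

The following lemma, a classical dual form of Bonami's inequality, lets one member take part in many biased parities. Write $\chi_I(\xi)=\prod_{i\in I}\xi_i$ and $\hat b(I)=E[b\chi_I]$ for uniform signs $\xi$.

**LEMMA 5.** *Suppose the reals $(c_I)_{|I|\le j}$ satisfy $\sum c_I^2\le9^{-j}$. Then some function $b$ of the signs, with values in $[-1,1]$, has $\hat b(I)=c_I$ for all $|I|\le j$.*

*Proof.* Let $\varphi$ have degree at most $j$. Hölder's inequality gives $E\varphi^2\le(E|\varphi|)^{2/3}(E\varphi^4)^{1/3}$, so $\|\varphi\|_2\le3^j\|\varphi\|_1$ by Bonami. By Cauchy–Schwarz, the functional $\varphi\mapsto\sum c_I\hat\varphi(I)$ has norm at most 1 on these polynomials under the $L^1$ norm. Extend it to all functions by Hahn–Banach. The extension is $\varphi\mapsto E[b\varphi]$ for some $b$ with $|b|\le1$. ∎

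Set
$$\ell=\lfloor d/m\rfloor,\quad h=\min\{\ell,T\},\quad s=\min\{\ell^{k-1},\lfloor\sqrt{T/h}\rfloor\},\quad N=hs,\quad\tau=\lfloor T/N\rfloor.$$
Then
$$\tau\ge s\ge1,\qquad N\tau\ge T/2,\qquad N\ge\tfrac12\min\{T,\sqrt{\ell T},\ell^k\}.\tag{2}$$

**PROPOSITION 6.** *For $0<\varepsilon\le3^{-k}$,*
$$R_f^*(\delta\varepsilon/2)\ge\frac{\delta KN}{32\varepsilon}\ln(1+z),\qquad z=\min\Big\{\frac{\tau\varepsilon^2}{4K},\frac{9^{-k}\tau}{8s}\Big\}.$$

*Proof.* **Schedule.** Take disjoint classes $C_1,\dots,C_m$ of $\ell$ members each. Seat $i$ is always filled from $C_i$, and the seats above $k$ have fixed occupants. Call the members of $C_1\cup\dots\cup C_{k-1}$ *leaders*, and choose $h$ *followers* in $C_k$.

Choose $s$ distinct *teams*, each containing one leader from each of $C_1,\dots,C_{k-1}$. When $k=1$, the only team is empty. Each pair $(u,J)$ of a follower and a team attends for one *block* of $\tau$ consecutive sessions. There are $N$ blocks. Any remaining sessions repeat the last tuple, and we ignore their nonnegative regret.

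**Instances.** For $i\le k$, members of $C_i$ rate either $y_i$ or $o$, encoded as $+1$ and $-1$. All other members rate $o$. The rule becomes a function $g$ of $k$ signs with $|\hat g([k])|=\delta$. Reversing the encoding in $C_1$ if needed, assume $\hat g([k])=\delta$.

Let $U_\eta$ have density $1+\eta\chi_{[k]}$ with respect to $k$ uniform signs. The mean reward under $U_\eta$ is $\hat g(\emptyset)+\delta\eta$.

For genre 1, draw $k$ signs from $U_{\varepsilon/2}$ and give the $i$-th sign to all of $C_i$. This genre shows the law $U_{\varepsilon/2}$ in every block.

The other genres are determined by a *marking*. Each block is either unmarked or marked with one genre $a\ge2$. We require that, for each $u$ and $a$, at most
$$M=\lfloor9^{-k}/\varepsilon^2\rfloor\ge9^{-k}/(2\varepsilon^2)$$
blocks of follower $u$ carry the mark $a$.

By Lemma 5, there is a function $b_{u,a}$ of the leaders' signs, with values in $[-1,1]$, whose coefficients of degree at most $k-1$ are as follows. We have $\hat b_{u,a}(J)=\varepsilon$ if block $(u,J)$ is marked $a$, and the rest are zero. Under genre $a$, the leaders draw independent uniform signs $\xi$. Given $\xi$, each follower $u$ independently draws a sign $\sigma_u$ with mean $b_{u,a}(\xi)$. Unused members of $C_k$ rate $o$.

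For a team $J$ and $I\subseteq J$, we have $E[\sigma_u\chi_I]=\hat b_{u,a}(I)$, and $E\chi_I=0$ unless $I$ is empty. These moments determine the law of the attendees' ratings. Genre $a\ge2$ therefore shows exactly $U_\varepsilon$ in blocks marked $a$, and exactly $U_0$ in all other blocks.

The best genre in a block is its mark, or genre 1 if it is unmarked. The gap is at least $\gamma=\delta\varepsilon/2$.

**Random marking.** Process the blocks in time order. Call $a\ge2$ *open* at a block of $u$ if fewer than $M$ earlier blocks of $u$ are marked $a$. Put
$$\beta=\min\{1/(2K),\,M/(2s)\}.$$
Each open genre becomes the mark with probability $\beta$, these events being mutually exclusive. With the remaining probability, at least $1/2$, the block is unmarked. The resulting marking always meets the requirement above.

By Markov's inequality, a given genre fails to be open with probability at most $s\beta/M\le1/2$. The expected number of open genres at any block is thus at least $(K-1)/2\ge K/4$.

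**Regret in one block.** Condition on the earlier marks and on the history before the block. The law of that history depends on the marking only through the earlier marks. The current mark therefore still has the distribution just described.

Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of the block's history when it is unmarked and when it is marked $a$. Let $X_a$ count the choices of $a$ in the block, and put $x_a=\mathbb E_0X_a$. The conditional expected regret in the block is at least
$$\gamma\sum_{a\text{ open}}\Big(\frac{x_a}{2}+\frac{\beta\tau}{2}\,\mathbb P_a(X_a\le\tau/2)\Big).$$

We have $x_a\ge(\tau/2)\mathbb P_0(X_a>\tau/2)$ and $\beta\le1/2$. Also
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12x_a\ln(1-\varepsilon^2)\le\varepsilon^2x_a.$$
By Bretagnolle–Huber, each summand is at least
$$\frac{x_a}{4}+\frac{\beta\tau}{4}\Big(\mathbb P_0(X_a>\tau/2)+\mathbb P_a(X_a\le\tau/2)\Big)\ge\frac{x_a}{4}+\frac{\beta\tau}{8}e^{-\varepsilon^2x_a}.$$
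Now $\beta\tau\varepsilon^2/2\ge z$, and for $v\ge0$,
$$v+ze^{-v}\ge\ln(e^v+z)\ge\ln(1+z).$$
Taking $v=\varepsilon^2x_a$ shows that each summand is at least $\ln(1+z)/(4\varepsilon^2)$.

Summing over blocks, the regret averaged over markings is at least $N\cdot\frac K4\cdot\gamma\cdot\frac{\ln(1+z)}{4\varepsilon^2}$. Some marking gives at least this much. ∎

**Lower bounds in Theorem 1.** By (2), $z\ge\min\{\tau\varepsilon^2/(4K),9^{-k}/8\}$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, Proposition 6 gives
$$R_f^*(\delta\varepsilon/2)\ge\frac{\delta}{512}\min\{\varepsilon T,\ 9^{-k}KN/\varepsilon\}.$$
Set $\Delta_0=3^{-k}\delta/2$ and choose
$$\varepsilon=\max\big\{2\Delta/\delta,\ 3^{-k}\min\{1,\sqrt{KN/T}\}\big\}.$$
As $R_f^*$ is nonincreasing in the gap,
$$R_f^*(\Delta)\ge\frac{\delta}{512}\min\Big\{3^{-k}T,\ 3^{-k}\sqrt{KNT},\ \frac{9^{-k}\delta KN}{2\Delta}\Big\}.\tag{3}$$
By (2) and $\ell\ge d/(2m)$, $N$ is at least a constant times $\min\{T,D\}$. This proves $R_f^*(\Delta)\ge c\Phi$.

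For (ii), take $\varepsilon=2\Delta/\delta\ge\Delta$. The assumption on $T$ gives $N=\ell^k$, $\tau\ge T/(2d^k)$ and $z\ge9^{-k}\sqrt T/16$. By concavity, $\ln(1+z)\ge9^{-k}\ln T/32$. Proposition 6 now gives the claim. ∎

### 3.2 The Upper Bounds

**PROPOSITION 7.** *For arbitrary rules, Catalog-EXP4 with a suitable $n$ has*
$$R(T)\le3K^{1/2}(d\ln q\ln K)^{1/4}T^{3/4}.$$
*If the gap is at least $\Delta\in(0,1]$, another choice of $n$ gives*
$$R(T)\le1+K\sqrt{6dT\ln q\,\ln(KT)}/\Delta.$$

*Proof.* EXP4 loses at most $K\sqrt{2Tdn\ln q}$ against any catalog. We find a good catalog by Maurey's sampling argument. Draw the list of each genre $a$ independently from $P_a$, and let $\hat\mu_a(t)$ be its average reward.

If $a^*$ is optimal in session $t$, the catalog's regret there is at most
$$\big(\mu_{a^*}(t)-\hat\mu_{a^*}(t)\big)+\max_a\big(\hat\mu_a(t)-\mu_a(t)\big).$$
By Hoeffding's lemma, this has expectation at most $\sqrt{\ln K/(2n)}$. Some catalog does at least as well in total as the average, so
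$$R(T)\le T\sqrt{\ln K/(2n)}+K\sqrt{2Tdn\ln q}.$$
Take $n=\lceil n_0\rceil$, where $n_0=\frac1{2K}\sqrt{T\ln K/(d\ln q)}$. If $n_0\ge1$, the first claim follows with constant $1+\sqrt2$. If $n_0<1$, the claimed bound exceeds $T$.

With a gap, Hoeffding's inequality shows that the random catalog chooses a suboptimal genre in a given session with probability at most $Ke^{-n\Delta^2}$. Take $n=\lceil\ln(KT)/\Delta^2\rceil\le3\ln(KT)/\Delta^2$. Some catalog then has total regret at most 1. ∎

**Three facts about Marginal-UCB.** Call a session *good* if, for every genre, the true law satisfies all constraints of Step 3.

First, the expected number of sessions that are not good is at most $2K$. Fix $a$, a set $J$ of size $j$, and a value of $n_{J,a}$. Hoeffding's inequality, with a union bound over subsets of $\Omega^J$, bounds the probability of violating this constraint by
$$2^{q^j}e^{-2L_j(t)}\le(2d)^{-j}t^{-3}.$$
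Summing over $a$, $J$ and the value of the counter gives at most $K/t^2$ for session $t$.

Second, in a good session with $a(t)=a$, the law $Q$ attaining $p_a$ satisfies
$$\max_b\mu_b(t)\le E_Qf_t,\qquad\mathrm{TV}(Q_J,(P_a)_J)\le2\rho_{J,a}\quad\text{for all }J.\tag{4}$$

Third, let $\nu_j(t)$ be the least $n_{J,a(t)}$ over $J\subseteq S(t)$ with $1\le|J|\le j$. There are at most $Kd^j$ counters for sets of these sizes, and the minimizing counter increases after the session. Hence
$$\#\{t:\nu_j(t)=i\}\le Kd^j\quad\text{for each integer }i\ge0.\tag{5}$$

**PROPOSITION 8.** *Suppose all rules have degree at most $k$ and at most $m$ seats. Put $W=(2m+1)^k$ and $L=L_k(T)$. If the gap is at least $\Delta\ge0$, Marginal-UCB has*
$$R(T)\le3Kd^k+\min\big\{8W^2Kd^kL/\Delta,\ 6W\sqrt{Kd^kLT}\big\}.$$

*Proof.* By (1) and (4), the regret of a good session is at most
$$\sum_{1\le|J|\le k}2^{|J|}\cdot2\rho_{J,a(t)}\le2W\sqrt{L/\nu_k(t)}.$$
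A good session with regret at least $\gamma>0$ therefore has $\nu_k(t)\le4W^2L/\gamma^2$. By (5), such sessions contribute at most
$$Kd^k\Big(1+\sum_{1\le i\le4W^2L/\gamma^2}2W\sqrt{L/i}\Big)\le Kd^k(1+8W^2L/\gamma).$$
The other good sessions contribute nothing if $\gamma=\Delta$, and at most $\gamma T$ in general. Add $2K$ for sessions that are not good, and optimize $\gamma$ for the second bound. ∎

**Upper bounds in Theorem 1.** Always $R(T)\le T$. If $T\le d^{2k-1}$, then $D=\sqrt{dT}$, and Proposition 7 gives the upper bound and (i). Otherwise $D=d^k$ and $d\le T$, so $L=O(\ln T)$. Proposition 8 then gives the upper bound and (ii). Its additive term is absorbed because $KD\le KD/\Delta$, and $KD\le\sqrt{KDT}$ unless $\Phi=T$. ∎

**Proof of Corollary 2.** Part (a) is Proposition 8 with $m\le d$.

For (b), fix a rule in $\mathcal F$ of degree $k$, set $T=d^{2k-1}$, and let $d\to\infty$. Theorem 1 gives regret at least $cd^k$ at the fixed gap $\Delta_0$, and at least $cd^{(3k-1)/2}$ without a gap. The proposed guarantees are of order $d^{C+\alpha(2k-1)}$. Each fails once $k$ is large enough. Attainment is Proposition 7.

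For (c), the upper bound is Proposition 7. For the lower bound, let $w=d/\ln T\to\infty$, and use $m=k=\lceil\ln T/\ln w\rceil=o(\ln T)$ seats. Eventually $\ell\ge\sqrt w$, so $\ell^k\ge\sqrt T$, and (2) gives $N\ge\sqrt T/2$. Then (3) gives regret at least $e^{-O(k)}T^{3/4}=T^{3/4-o(1)}$. ∎

### 3.3 Independent Ratings

**Proof of Theorem 3(a).** There are finitely many tuples of attendees, so every instance has a positive gap. Proposition 8 gives consistency.

There is $\rho>0$ with the following property. If $\pi$ is a product law and $\mathrm{TV}(Q_J,\pi_J)\le\rho$ for all $|J|\le\kappa$, then $E_Qf-E_\pi f<\Delta$. Otherwise, a convergent sequence of counterexamples with $\rho\to0$ would give $\Gamma_\kappa\ge\Delta$.

By (4), a good session with a suboptimal choice must then have $\nu_\kappa(t)\le4L_\kappa(T)/\rho^2$. By (5),
$$R(T)\le2K+Kd^\kappa\big(1+4L_\kappa(T)/\rho^2\big).\qquad∎$$

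**Proof of Theorem 3(b).** Choose a product law $\pi$ and a law $Q$ that agree on all sets of at most $\kappa-1$ seats and satisfy $E_Qf>E_\pi f+\Delta$. Mixing a little of $\pi$ into $Q$, we may assume $0<\mathrm{KL}(\pi\|Q)<\infty$. Product laws form a connected set containing all point masses, so some product law $\pi'$ has $E_{\pi'}f=E_\pi f+\Delta$.

Use the classes $C_1,\dots,C_m$ of Section 3.1. Greedily choose tuples in $C_1\times\dots\times C_m$ so that any two share at most $\kappa-1$ members. Each choice excludes at most $\binom m\kappa\ell^{m-\kappa}$ tuples, so we obtain $B\ge\ell^\kappa/\binom m\kappa$ of them. The schedule cycles through these tuples.

All members rate independently. A member of $C_i$ uses $\pi'_i$ for genre 1 and $\pi_i$ for every other genre. Thus genre 1 always leads by exactly $\Delta$.

We apply the change of measure of Lai and Robbins [13]. Fix a chosen tuple $S$ and a genre $a\ge2$. Alter $P_a$ by giving the members of $S$ the joint law $Q$, independently of everyone else. Any other chosen tuple meets $S$ in at most $\kappa-1$ members, so its observations are unchanged. At $S$, genre $a$ now leads by some $\Delta'>0$.

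Let $T_S\ge\lfloor T/B\rfloor$ count the sessions with tuple $S$, and let $X$ count those in which $a$ is chosen. Write $R'$ for the regret in the altered instance. Bretagnolle–Huber, applied to the event $X>T_S/2$, gives
$$R(T)+R'(T)\ge\tfrac14T_S\min\{\Delta,\Delta'\}\,e^{-\mathrm{KL}(\pi\|Q)\,EX}.$$
Consistency forces $\liminf EX/\ln T\ge1/\mathrm{KL}(\pi\|Q)$. Summing over $S$ and $a$,
$$\liminf\frac{R(T)}{\ln T}\ge\frac{\Delta(K-1)B}{\mathrm{KL}(\pi\|Q)}\ge cKd^\kappa.\qquad∎$$

**Proof of Corollary 4.** Consider least misery on $m$ seats with ratings in $\{0,1\}$. Comparing $U_1$ with $U_0$ gives $\Gamma_{m-1}\ge2^{-m}>\Delta$, while $\Gamma_m=0$. Theorem 3(b) gives the lower bound.

For the upper bound we truncate inclusion–exclusion, as in [14]. Let $\Lambda=\ln(8/\Delta)$, and let $j$ be the least even integer with $j\ge e^2(\Lambda+1)$. Fix attendees $S$, a product law $\pi$ for their ratings, and $x\in[0,1]$. Put $F_u=\{r_u\le x\}$.

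Choose $S_0\subseteq S$ so that $\lambda=\sum_{u\in S_0}\pi(F_u)$ is at most $\Lambda+1$, and either $S_0=S$ or $\lambda\ge\Lambda$. Define
$$\varphi=\sum_{J\subseteq S_0,\ |J|\le j}(-1)^{|J|}\,\mathbf 1\Big[\bigcap_{u\in J}F_u\Big].$$
The Bonferroni inequalities give $\varphi\ge\mathbf 1[\min_Sr_u>x]$ and, using independence,
$$E_\pi\varphi\le\pi(\min\nolimits_Sr_u>x)+e^{-\Lambda}+\frac{\lambda^{j+1}}{(j+1)!}\le\pi(\min\nolimits_Sr_u>x)+\frac\Delta4.$$

Suppose $\mathrm{TV}(Q_J,\pi_J)\le\Delta/(2d^j)$ for all $|J|\le j$. Since $\varphi$ has at most $d^j$ nonconstant terms, $E_Q\varphi\le E_\pi\varphi+\Delta/2$. Integrating over $x$ gives
$$E_Q\min\nolimits_Sr_u\le E_\pi\min\nolimits_Sr_u+3\Delta/4.$$
By (4), a good session with a suboptimal choice therefore has $\nu_j(t)\le16d^{2j}L_j(T)/\Delta^2$. By (5), $\limsup R(T)/\ln T\le48Kd^{3j}/\Delta^2$. ∎

## 4 Conclusion

On a finite rating scale with arbitrary dependence, a logarithmic regret guarantee with a fixed power of $d$ is possible exactly for families of rules of bounded degree. Several questions remain. Can the logarithmic factors in Theorem 1 be removed? Can a polynomial-time policy match Catalog-EXP4? Does the upper bound of Corollary 4 hold, for some policy, when the true ratings are dependent?
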